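# Optimal Particle Counts for SMC-Guided Diffusion Sampling with an Inexact Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Monte Carlo (SMC) guidance of a pretrained diffusion model is usually justified by its limit as the number of particles $M$ grows. We ask whether that limit is worth approaching. Suppose that the ideal guided flow has $N$ selection steps and is stable, and that the implemented model has Kullback–Leibler error $\varepsilon^2$ along this flow. Nothing else is assumed about the learned score. We prove that the worst-case total variation error of the sampler is of order $\min\{1,\,N/M+M\varepsilon^2\}$. With $M\asymp\sqrt N/\varepsilon$ particles the error is of order $\sqrt N\varepsilon$, which no algorithm can improve. In contrast, the infinite-particle limit can be at distance $0.9$ from the target however small $\varepsilon$ is. The lower bounds hold for Gaussian data in dimension at most two. Finally, we show that independent SMC runs combined with adaptively clipped weights achieve error $O(N/M+\sqrt N\varepsilon)$ without knowledge of $\varepsilon$.

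## 1 Introduction

A diffusion model trained on a distribution $\pi_{\rm data}$ (Ho et al., 2020; Song et al., 2021) is often asked, after training, for samples from a tilted law $\pi^\star(dx)\propto G(x)\pi_{\rm data}(dx)$. Here $G$ is a likelihood or an exponentiated reward. SMC guidance moves $M$ particles with the learned reverse dynamics and resamples them $N$ times (Trippe et al., 2023; Wu et al., 2023; Cardoso et al., 2024). As $M\to\infty$, the particles sample the tilt of the *learned* model.

Strasman et al. (2026) compare the particles with $\pi^\star$ itself. Their bound is a particle term of order $M^{-1/2}$ plus the bias of the infinite-particle limit, so it decreases with $M$ to a plateau. Its distinctive feature is that the score error is measured along the *ideal guided flow*, where the conditioning puts its mass. That error is multiplied by stability and normalization constants of the implemented model, which can be exponential in $N$.

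This suggests a question. *If the model is known to be accurate only along the ideal guided flow, how accurate is the sampler, and how many particles should it use?*

The answer cannot be obtained through the infinite-particle limit. A learned model may send a tiny fraction of its trajectories toward a spurious mode of high reward. An infinite population always finds this mode, and selection then amplifies it. A moderate population rarely finds it. Such a population still reaches the target, even one that is far rarer under the prior, because it gets there through $N$ likely steps.

**Contributions.**

- **A guarantee with no stability assumption on the learned model.** Under a second-moment condition on the ideal flow, the error is $O(N/M+M\varepsilon^2)$ (Theorem 3.4). The constants are explicit and involve neither the dimension nor the rarity of the conditioning, except through that condition.
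- **Sharpness and minimax optimality.** Both terms are necessary. On one fixed Gaussian example, the error is $O(\sqrt N\varepsilon)$ at $M\asymp\sqrt N/\varepsilon$ and at least $0.3$ for all $M\ge2/\varepsilon^2$. No algorithm has worst-case error below the order $\sqrt N\varepsilon$ (Theorem 3.5 and Corollary 3.6).
- **A sampler that tolerates large budgets.** Clipping the weights of independent SMC runs, just enough to keep their effective sample size large, replaces $M\varepsilon^2$ by the optimal floor $\sqrt N\varepsilon$ (Theorem 3.7).

Related work is discussed in Appendix A.

## 2 Guided diffusion sampling with an inexact model

### 2.1 Feynman–Kac models and particles

**Ideal and implemented models.** Write $\nu[f]=\int f\,d\nu$ and $\tau_g(\nu)=g\nu/\nu[g]$. State spaces are standard Borel and may depend on the step. The ideal model consists of an initial law $\phi_0$, positive potentials $g_0,\dots,g_{N-1}$ and Markov kernels $Q_1,\dots,Q_N$. Its flow is
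$$\phi_k=\mathbb F_k(\phi_{k-1}),\qquad \mathbb F_k(\nu)=\tau_{g_{k-1}}(\nu)Q_k,\qquad \pi^\star=\phi_N .$$
The implemented model has ingredients $\hat\phi_0,\hat g_k,\hat Q_k$, maps $\hat{\mathbb F}_k$ and flow $\hat\phi_k$. We call such a pair of models an *instance*. Both potentials at step $k$ are assumed $\phi_k$-integrable. Rescaling them changes nothing, so we take $\phi_k[g_k]=\phi_k[\hat g_k]=1$.

**The sampler.** Generation $0$ consists of $M$ independent draws from $\hat\phi_0$. Let $\eta_k$ be the empirical measure of generation $k$. Given the past, generation $k\ge1$ consists of $M$ independent draws from $\hat{\mathbb F}_k(\eta_{k-1})$. This is Algorithm 1 of Strasman et al. (2026).

Let $\hat{\mathbb P}$ be the law of all the particles, and $\mathbb P$ their law when the ideal model is used instead. One output particle has law $\hat\mu_M=\hat{\mathbb E}[\eta_N]$.

**The guided error.** Set $\varepsilon_0^2=\mathrm{KL}(\phi_0\|\hat\phi_0)$. For $k\ge1$, with $\bar\phi=\tau_{g_{k-1}}(\phi_{k-1})$, set
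$$\varepsilon_k^2=\mathrm{KL}\big(\bar\phi\,\|\,\tau_{\hat g_{k-1}}(\phi_{k-1})\big)+\int \mathrm{KL}\big(Q_k(x,\cdot)\,\|\,\hat Q_k(x,\cdot)\big)\,\bar\phi(dx).$$
An instance has *guided error at most* $\varepsilon$ if $\sum_{k=0}^N\varepsilon_k^2\le\varepsilon^2$. All these integrals are taken under the ideal flow.

### 2.2 Diffusion models

**Score error.** The exact reverse dynamics are
$$dX_t=\bar\beta_t\big(\alpha X_t+2\nabla\log p_{T-t}(X_t)\big)dt+\sqrt{2\bar\beta_t}\,d\mathsf B_t .$$
Let $Q_k$ be their transition over $[t_{k-1},t_k]$, and let $\hat Q_k$ use a learned score $s$. By Girsanov's theorem, the kernel term in $\varepsilon_k^2$ is at most
$$\int_{t_{k-1}}^{t_k}\bar\beta_t\,\mathbb E\,\|\nabla\log p_{T-t}(X_t)-s(X_t,T-t)\|^2dt,\qquad X_{t_{k-1}}\sim\bar\phi .$$
With Euler steps the bound becomes $2(\varepsilon_k^{\rm score})^2$ plus a discretization term, where $\varepsilon_k^{\rm score}$ is the quantity in Theorem 3.6 of Strasman et al. (2026). Thus $\varepsilon$ collects initialization, score, discretization and potential errors.

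**Bridge weights.** Let $Y_k=X_{t_k}$. Take positive twisting functions $h_0,\dots,h_N$, with $h_0$ constant and $h_N=G$. Use the state $(Y_k,Y_{k+1})$ at step $k<N$ and the state $Y_N$ at step $N$, with
$$g_k(y,y')\propto h_{k+1}(y')/h_k(y).$$
The potentials telescope, so $\phi_N\propto G\,\pi_{\rm data}$ for any choice of twists. In this form we may take $g_k=\hat g_k$, even when the twists are computed from the learned score.

## 3 The trade-off between particle error and model error

### 3.1 Stability of the ideal flow

Let $K_k=g_{k-1}Q_k$ and $K_{k,\ell}=K_{k+1}\cdots K_\ell$, with $K_{\ell,\ell}$ the identity. The continuation function $\beta_{k|\ell}=K_{k,\ell}1$ is the expected weight collected between steps $k$ and $\ell$. It satisfies $\phi_k[\beta_{k|\ell}]=1$. We use the convention $Q_0=\phi_0$.

**Assumption 3.1 (Second moments).** For all $0\le k\le\ell\le N$, we have $Q_k[\beta_{k|\ell}^2]\le B$ pointwise.

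The sampler of Section 3.4 needs a stronger condition.

**Assumption 3.2 (Two-sided moments).** For all $0\le k\le\ell\le N$, we have $Q_k[\beta_{k|\ell}^4]\le B^2$ and $Q_k[\beta_{k|\ell}^{-1}]\le B$ pointwise.

Both conditions concern only the ideal model, and both force $B\ge1$. Assumption 3.1 holds with some finite $B$ whenever the potentials are bounded. With good twists, $B$ does not grow with $N$.

**Proposition 3.3 (Stability of bridge weights).** Let $V_t(x)=\mathbb E[G(X_T)\mid X_t=x]$. Suppose that $c_kV_{t_k}\le h_k\le\rho\,c_kV_{t_k}$ for constants $c_k>0$, $0\le k\le N$. Suppose also that on each block, from any starting point, $\log V_t(X_t)$ is continuous with quadratic variation at most $1$. Then Assumption 3.2 holds with $B=e^3\rho^4$.

For smooth $V$, the second hypothesis can be met with $N=\lceil\int_0^T2\bar\beta_t\|\nabla\log V_t\|_\infty^2dt\rceil$ blocks. One may therefore read $N$ as the strength of the guidance.

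### 3.2 Joint control of the two errors

**Theorem 3.4.** Suppose that Assumption 3.1 holds and that the guided error is at most $\varepsilon$. Then, for every $M\ge1$,
$$\mathrm{TV}(\hat\mu_M,\pi^\star)\le \frac{87B(N+1)}{M}+8\sqrt B\,M\varepsilon^2 .$$
The same quantity bounds $\hat{\mathbb E}\big[(\eta_N[f]-\pi^\star[f])^2\big]$ for every measurable $f$ with values in $[0,1]$.

*Sketch of proof.* We compare the implemented particle system with the ideal particle system of the same size. A stopping argument shows that their squared Hellinger distance $H^2$ is $O(N/M+M\varepsilon^2)$. Data processing alone would give an error of order $H$. However, $\eta_N[f]$ has variance $O(N/M)$ under $\mathbb P$, so its mean moves by only $O(H^2+N/M)$. The full proof is in Appendix C.

### 3.3 Sharpness and minimax optimality

Call an instance *Gaussian* if it has the following form, made explicit in Appendix D.1:

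- The ideal dynamics are the exact variance-preserving reverse dynamics of a Gaussian law with identity covariance, in dimension one or two.
- The implemented dynamics are those of a mixture of at most two such laws.
- The horizon is infinite, and the two models share their potentials.

In a Gaussian instance the only error is score error. The learned score is $-x$ plus a bounded function, so it meets the dissipativity and growth conditions of Strasman et al. (2026).

**Theorem 3.5.** Let $N\ge1$ and $0<\varepsilon\le1$. There are Gaussian instances, satisfying Assumption 3.2 with $B=150$ and having guided error at most $\varepsilon$, with the following properties.

1. *(Too many particles.)* In one instance, whose twists are the exact value functions,
$$\mathrm{TV}(\hat\mu_M,\pi^\star)\ge\tfrac12\big(1-e^{-M\varepsilon^2/2}\big)\quad\text{for all }M\ge1,\qquad \mathrm{TV}(\hat\phi_N,\pi^\star)\ge0.9 .$$
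The same inequalities hold in an instance with bounded potentials.
2. *(Too few particles.)* In one instance with no model error, $\mathrm{TV}(\hat\mu_M,\pi^\star)\ge\frac1{60}(1-e^{-N/(2M)})$ for all $M\ge1$.
3. *(Any algorithm.)* Two instances have the same implemented model and the same $G$, while their targets are at total variation distance at least $\frac17\min\{1,\sqrt N\varepsilon\}$.

The rate in part 2 is due to Zhu et al. (2026), and we include a short proof for completeness.

**Corollary 3.6.** Fix $B\ge150$ and let $0<\varepsilon\le1$. Take suprema over instances with $N$ steps that satisfy Assumption 3.1 and have guided error at most $\varepsilon$. With constants depending only on $B$,
$$\sup\mathrm{TV}(\hat\mu_M,\pi^\star)\asymp\min\Big\{1,\frac NM+M\varepsilon^2\Big\},\qquad \inf_{\mathcal A}\,\sup\mathrm{TV}(\mu_{\mathcal A},\pi^\star)\asymp\min\{1,\sqrt N\varepsilon\}.$$
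The infimum is over all algorithms with full knowledge of the implemented model, and $\mu_{\mathcal A}$ is the output law. SMC with $M=\lceil\sqrt N/\varepsilon\rceil$ attains it up to a constant.

*Proof.* The upper bounds follow from Theorem 3.4. The first lower bound follows from parts 1 and 2 of Theorem 3.5. An algorithm has the same output law on the two instances of part 3, so the triangle inequality gives the second. ∎

### 3.4 Clipped islands

**Algorithm 1.** The inputs are $B$ and a particle budget $M\ge M_0:=\lceil72B^3N\rceil$.

1. Run $m=\lfloor M/M_0\rfloor$ independent copies ("islands") of the sampler, with $M_0$ particles each. Island $i$ returns one terminal particle $X^i$ and its weight $W^i=\prod_{k<N}\eta^i_k[\hat g_k]$.
2. For $c>0$ define
$$\mathrm{ESS}(c)=\frac{\big(\sum_iW^i\wedge c\big)^2}{\sum_i(W^i\wedge c)^2}.$$
Let $c_\star$ be the largest $c\le\max_iW^i$ such that $\mathrm{ESS}(c)\ge m/32$.
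3. Output $X^i$ with probability proportional to $W^i\wedge c_\star$.

The threshold exists because $\mathrm{ESS}$ is continuous and equals $m$ for small $c$. The output is unchanged when the potentials are rescaled, so their normalization need not be known.

**Theorem 3.7.** Suppose that Assumption 3.2 holds, that $\hat g_k=g_k$, and that the guided error is at most $\varepsilon$. For a universal constant $C$ and every $M\ge M_0$, the output law $\mu$ of Algorithm 1 satisfies
$$\mathrm{TV}(\mu,\pi^\star)\le C\Big(\frac{B^3N}{M}+B^{3/2}\sqrt N\,\varepsilon\Big).$$

*Sketch of proof.* All but a fraction $q=O(M_0\varepsilon^2)$ of the islands behave nearly as ideal ones. The constraint on the effective sample size limits the share of the remaining islands to $O(\sqrt q)$. When the constraint is active, the threshold is at least of order $q^{-1/2}$, so the good islands lose a fraction $O(\sqrt q)$ of their weight. The full proof is in Appendix E.

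### 3.5 Interpretation

**The three rates.** The term $N/M$ is the bias caused by shared ancestry. The term $M\varepsilon^2$ is the chance that some particle takes a spurious path, after which its descendants can take over the population. The floor $\sqrt N\varepsilon$ arises when a score error is spread over the $N$ steps and shifts the relative weight of two modes a little at each one. This floor is the geometric mean of the other two terms, which is why tuned SMC is optimal.

**Choosing $M$.** For a desired accuracy $\delta$, take $M=\lceil174B(N+1)/\delta\rceil$, as one would for an exact score. By Theorem 3.4 the error is at most $\delta$ whenever $53B^{3/4}\sqrt{N+1}\,\varepsilon\le\delta\le1$. Up to a factor depending on $B$, this covers every accuracy that any algorithm can guarantee.

**Comparison with additive bounds.** The coefficient $\Lambda_{k,N}$ of Strasman et al. (2026) is at least the inverse mean of a continuation function normalized by $\prod_j\|\hat g_j\|_\infty$. It is exponential in $N-k$ as soon as $\hat Q_j[\hat g_j]\le c\|\hat g_j\|_\infty$ for a fixed $c<1$. Part 1 of Theorem 3.5 shows that large coefficients are unavoidable in an additive bound. No estimate of the form $o_{M\to\infty}(1)+C(N,B)\,\varepsilon$ holds under Assumption 3.1.

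**The role of forgetting.** Under Assumption 3.2 and for $M\ge M_0$, Lemmas B.3 and E.2 give
$$\big|\hat{\mathbb E}\,\eta_N[f]-\mathbb E\,\eta_N[f]\big|\le\mathrm{Var}_{\mathbb P}(\eta_N[f])+4M\varepsilon^2,\qquad 0\le f\le1 .$$
If forgetting in the ideal model makes its bias and variance $O(1/M)$, then $1/M$ replaces $N/M$ in this range. The term $M\varepsilon^2$, on the other hand, can come from the earliest errors. In the example of part 1, essentially all the score error is made in the first block.

## 4 Discussion

When a model is accurate only along the guided flow, the finite population acts as a regularizer. Ordinary SMC at the right size is minimax optimal, whereas exact sampling from the tilted learned model has no guarantee.

Our optimality statements concern worst-case accuracy, not running time. The dependence on $B$ is not claimed to be sharp, and $B$ can be very large for poor twists. Unlike Strasman et al. (2026), we treat only bounded test functions. Some restriction is necessary here, since the spurious mode of Appendix D.2 can be placed arbitrarily far away. It remains open whether the same rates hold when the pointwise bound in Assumption 3.1 is replaced by a suitable average.

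## A Related work

**SMC with an exact base model.** Bounds of order $N/M$ on the law of one particle are known under sup-norm conditions (Andrieu et al., 2018; Huggins and Roy, 2019; Zhu and Lu, 2026). Zhu et al. (2026) give a matching Brownian example. Golowich et al. (2026) obtain the rate $N/\sqrt M$ under an average-case condition on the twists. In these works the twists may be imperfect, but the target is the tilt of the simulated model. This is the case $\varepsilon=0$ of our setting.

**Perturbed Feynman–Kac models.** Gloaguen et al. (2022) and Strasman et al. (2026) allow model error and control the bias of the infinite-particle limit. We take from the latter the idea of measuring errors along the ideal guided flow. We know of no earlier analysis that identifies the sharp joint dependence on $M$, $N$ and $\varepsilon$.

**Finite computation as regularization.** The closest analogue is due to Huang et al. (2025). They study Best-of-$M$ selection with an exact base model and an inexact reward, and show that its regret eventually grows like $\sqrt M$ times the reward error. They repair it by $\chi^2$ regularization, whose optimal strength depends on that error. Our constraint on the effective sample size is in the same spirit but needs no such tuning.

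Lee et al. (2022) show that Langevin dynamics with an $L^2$-accurate score is accurate over a finite time window, although its stationary law may be wrong. Xun et al. (2025) use annealed Langevin dynamics to sample log-concave posteriors under $L^4$ score error.

**Tools.** Lemma B.1 uses the standard martingale for unnormalized particle measures (Del Moral, 2004; Schweizer, 2012). Lemma B.2 is the usual argument for self-normalized estimators (Agapiou et al., 2017). Lemma B.3 is a classical Hellinger form of the Cramér–Rao inequality.

Algorithm 1 combines islands (Vergé et al., 2015) with weight clipping (Ionides, 2008; Koblents and Míguez, 2015). The square-root cost of contamination is familiar from robust mean estimation (Lugosi and Mendelson, 2021).

## B Notation and Feynman–Kac identities

We write $\mathrm{TV}(\mu,\nu)=\sup_{0\le f\le1}|\mu[f]-\nu[f]|$. For laws with densities $p,\hat p$ relative to a common measure, $H^2=\int(\sqrt p-\sqrt{\hat p})^2$. Recall that $H^2\le\mathrm{KL}$.

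### B.1 The ideal particle system

Let $\nu_0=\phi_0$, $\nu_k=\mathbb F_k(\eta_{k-1})$ and $W_k=\prod_{j<k}\eta_j[g_j]$. These are functions of the particle positions, and
$$W_{k-1}\,\eta_{k-1}[K_k\psi]=W_k\,\nu_k[\psi]. \tag{1}$$
Under $\mathbb P$, generation $k$ is conditionally i.i.d. with law $\nu_k$. Hence $\big(W_k\eta_k[K_{k,\ell}\psi]\big)_{0\le k\le\ell}$ is a $\mathbb P$-martingale with mean $\phi_\ell[\psi]$. Its increments, starting from that mean, are $W_k(\eta_k-\nu_k)[K_{k,\ell}\psi]$. In particular, for $\psi$ bounded or nonnegative,
$$\mathbb E\big[W_\ell\,\eta_\ell[\psi]\big]=\phi_\ell[\psi]. \tag{2}$$

**Lemma B.1.** Under Assumption 3.1, $\mathbb EW_\ell^2\le(1+B/M)^\ell$. If $M\ge B(N+1)$ and $|\psi|\le1$, then
$$\mathrm{Var}_{\mathbb P}\big(W_N\eta_N[\psi]\big)\le v:=eB(N+1)/M .$$

*Proof.* If $|\psi|\le1$, then $|K_{k,\ell}\psi|\le\beta_{k|\ell}$. Also $\nu_k[\beta_{k|\ell}^2]\le B$. So the $k$-th increment has second moment at most $(B/M)\mathbb EW_k^2$.

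For $\psi=1$ the last increment vanishes, and
$$\mathbb EW_\ell^2\le1+\frac BM\sum_{k<\ell}\mathbb EW_k^2 .$$
The first claim follows by induction. The second follows by summing $N+1$ increments and using $\mathbb EW_k^2\le e$. ∎

### B.2 Two elementary inequalities

**Lemma B.2.** Suppose that $|S|\le1$, $\mathbb E[WS]=0$, $\mathbb E(W-1)^2\le v$ and $\mathbb E(WS)^2\le v$. Then $\mathbb ES^2\le4v$ and $|\mathbb ES|\le2v$.

*Proof.* The identity $S=WS+(1-W)S$ gives $\|S\|_2\le2\sqrt v$. Then $|\mathbb ES|=|\mathbb E[(1-W)S]|\le2v$. ∎

**Lemma B.3.** If $|S|\le1$ and $H=H(\mathbb P,\hat{\mathbb P})$, then
$$|\hat{\mathbb E}S-\mathbb ES|\le\mathbb ES^2+2H^2,\qquad \hat{\mathbb E}S^2\le2\mathbb ES^2+2H^2 .$$

*Proof.* Put $\Delta=\sqrt{\hat p}-\sqrt p$. Since $\hat p-p=\Delta^2+2\sqrt p\,\Delta$, Cauchy–Schwarz gives
$$|\hat{\mathbb E}S-\mathbb ES|\le H^2+2H(\mathbb ES^2)^{1/2},$$
which implies the first bound. The second follows from $\hat p\le2p+2\Delta^2$. ∎

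### B.3 Proof of Proposition 3.3

Rescale the twists so that $c_k=1$, and put $z_k=\mathbb E\,h_k(Y_k)$. For $k<\ell$,
$$\beta_{k|\ell}(y,y')=\frac{z_k}{z_\ell}\cdot\frac{\mathbb E[h_\ell(Y_\ell)\mid Y_{k+1}=y']}{h_k(y)} .$$
Since $V_t(X_t)$ is a martingale, this lies within a factor $\rho^2$ of $V_{t_{k+1}}(y')/V_{t_k}(y)$.

Given $Y_k=y$, that ratio is the stochastic exponential of a continuous martingale with quadratic variation at most $1$. Its $q$-th moment is therefore at most $e^{q(q-1)/2}$ for $q\in\{4,-1\}$. Thus $Q_k[\beta_{k|\ell}^4]\le e^6\rho^8$ and $Q_k[\beta_{k|\ell}^{-1}]\le e\rho^2$. ∎

## C Proof of Theorem 3.4

### C.1 Local discrepancies

Fix $k\ge1$ and abbreviate $g=g_{k-1}$ and $\hat g=\hat g_{k-1}$. Define
$$d_k(x)=\Big(g\log\frac g{\hat g}-g+\hat g\Big)(x)+g(x)\,\mathrm{KL}\big(Q_k(x,\cdot)\|\hat Q_k(x,\cdot)\big).$$
Then $d_k\ge0$ and $\phi_{k-1}[d_k]=\varepsilon_k^2$.

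Let $\eta$ be an empirical measure. Apply the chain rule to the joint law of a selected parent and its child, and then apply data processing. Using $\log(\eta[\hat g]/\eta[g])\le\eta[\hat g]/\eta[g]-1$, we obtain
$$\mathrm{KL}\big(\mathbb F_k(\eta)\,\|\,\hat{\mathbb F}_k(\eta)\big)\le\frac{\eta[d_k]}{\eta[g_{k-1}]} . \tag{3}$$

### C.2 Distance between the particle systems

**Lemma C.1.** Under the hypotheses of Theorem 3.4, if $M\ge B(N+1)$, then
$$H^2(\mathbb P,\hat{\mathbb P})\le4\sqrt B\,M\varepsilon^2+12v .$$

*Proof.* Let $Z_k=W_k\eta_k[\beta_{k|N}]$, and let $\sigma$ be the first $k$ with $Z_k<1/2$, or $\infty$ if there is none. Under $\mathbb P$, $Z$ is a martingale with mean $1$ and $\mathrm{Var}(Z_N)\le v$. By Doob's inequality, the event $A=\{\sigma\ge N\}$ satisfies $\mathbb P(A^c)\le4v$.

Define a hybrid law $\mathbb P^\circ$. Under it, generation $k$ is drawn by the implemented rule if $\sigma\ge k$, and by the ideal rule otherwise. The event $\{\sigma\ge k\}$ depends only on earlier generations. By the chain rule and (3),
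$$\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le M\varepsilon_0^2+M\sum_{k=1}^N\mathbb E\Big[\mathbf 1_{\sigma\ge k}\,\frac{W_{k-1}\eta_{k-1}[d_k]}{W_k}\Big].$$
On $\{\sigma\ge k\}$, identity (1) and Assumption 3.1 give
$$\tfrac12\le Z_{k-1}=W_k\,\nu_k[\beta_{k|N}]\le\sqrt B\,W_k .$$
Together with (2), this yields
$$H_\circ^2:=H^2(\mathbb P,\mathbb P^\circ)\le\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le2\sqrt B\,M\varepsilon^2 .$$

The laws $\mathbb P^\circ$ and $\hat{\mathbb P}$ coincide on $A$. Therefore
$$H^2(\mathbb P,\hat{\mathbb P})\le2-2\int_A\sqrt{p\,p^\circ}=H_\circ^2+2\int_{A^c}\sqrt{p\,p^\circ}.$$
By Cauchy–Schwarz, the last integral is at most $\mathbb P(A^c)+H_\circ\,\mathbb P(A^c)^{1/2}$. Hence $H^2(\mathbb P,\hat{\mathbb P})\le2H_\circ^2+3\mathbb P(A^c)$. ∎

### C.3 Conclusion

The theorem is trivial if $M<B(N+1)$. Otherwise let $0\le f\le1$ and $S=\eta_N[f]-\pi^\star[f]$.

By (2) and Lemma B.1, Lemma B.2 applies under $\mathbb P$ with $W=W_N$. So $|\mathbb ES|\le2v$ and $\mathbb ES^2\le4v$. Lemmas B.3 and C.1 then give
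$$\max\{|\hat{\mathbb E}S|,\ \hat{\mathbb E}S^2\}\le8v+2H^2\le32v+8\sqrt B\,M\varepsilon^2 .$$
Since $32e<87$, the theorem follows. ∎

## D Proof of Theorem 3.5

### D.1 Brownian form of the Gaussian instances

Let $\overrightarrow X$ solve $d\overrightarrow X_t=-\overrightarrow X_t\,dt+\sqrt2\,d\mathsf B_t$ on $[0,\infty)$. Set $Y_0=0$ and
$$Y_s=\sqrt s\,\overrightarrow X_t\qquad\text{for } s=Ne^{-2t}.$$
As $s$ increases from $0$ to $N$, the process $Y$ runs the reverse dynamics, up to a deterministic rescaling.

If $\overrightarrow X_0\sim\mathcal N(\sqrt N\theta,I)$, then $Y$ is Gaussian with mean $s\theta$ and covariance $(s\wedge s')I$. It is thus a Brownian motion with drift $\theta$. A mixture of such data laws gives the corresponding mixture of Brownian motions.

We select at $s=1,\dots,N$, use the pair states of Section 2.2, and regard $Y_N$ as the sample. Below, $\zeta$ is a standard normal variable.

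### D.2 Too many particles

**Construction.** Work in $\mathbb R^2$, and set
$$\lambda=1-e^{-\varepsilon^2/2},\qquad b=5+N^{-1}\log(1/\lambda),\qquad\theta=(b,r),$$
where $r$ will be taken large. The ideal process is a standard Brownian motion. The implemented process is the mixture that has drift $0$ with probability $1-\lambda$ and drift $\theta$ with probability $\lambda$.

The potentials are $g_k(y,y')\propto\gamma(y_1'-y_1)$, with two choices of $\gamma$:

- The choice $\gamma(u)=e^u$ gives the exact twists for $G(y)=e^{y_1}$.
- The choice $\gamma(u)=e^u\wedge e^b$ gives bounded potentials.

In both cases $a:=\mathbb E\gamma(\zeta)\in[1,e^{1/2}]$, and $\beta_{k|\ell}=\gamma(y_1'-y_1)/a$ for $k<\ell$. Hence Assumption 3.2 holds with $B=e^4$. Moreover,
$$\kappa:=2a\,\mathbb E\big[1/\gamma(\zeta+b)\big]\le2e^{1/2}(e^{1/2}+1)e^{-b}\le\lambda^{1/N}/12 . \tag{4}$$

**Guided error.** Let $L_k(y)=\exp(\theta\cdot y-k|\theta|^2/2)$ and $D_k=1-\lambda+\lambda L_k$. From $y$ at time $k$, the implemented transition has density $D_{k+1}(y')/D_k(y)$ relative to the ideal one. Since $D_{k+1}\ge1-\lambda$, the divergence of the ideal transition from it is at most $\log\big(D_k(y)/(1-\lambda)\big)$.

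For $k=0$ this bound equals $\varepsilon^2/2$. For $k\ge1$ it is at most $\big(\lambda L_k(y)/(1-\lambda)\big)^{1/2}$, because $\log(1+x)\le\sqrt x$.

Under the ideal selected law at time $k$, the two coordinates are independent. The first has all exponential moments and a law not depending on $r$. The second is $\mathcal N(0,k)$. So $\mathbb E\sqrt{L_k}$ is a constant times $e^{-kr^2/8}$, and the guided error is at most $\varepsilon$ for all large $r$.

**The infinite-particle limit.** Let $E=\{y_2>rN/2\}$. Then $\pi^\star(E)\to0$ as $r\to\infty$.

In $\hat\phi_N$, the two mixture components have weights proportional to $(1-\lambda)a^N$ and $\lambda(\mathbb E\gamma(\zeta+b))^N$. By Jensen's inequality and (4), the second is at least $\lambda\kappa^{-N}\ge12$ times the first. Within a component, the potentials do not affect the second coordinate. Hence
$$\liminf_{r\to\infty}\hat\phi_N(E)\ge12/13,$$
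and $\mathrm{TV}(\hat\phi_N,\pi^\star)\ge0.9$ for large $r$.

**Large $M$.** Given its current state, the implemented process continues as a mixture of the two drifts. For $k<\ell$, its unnormalized continuation function is therefore $\gamma(y_1'-y_1)$ times a number in $[1,e^{(b+1/2)N}]$. It follows that the implemented model itself satisfies Assumption 3.1, with a constant depending only on $b$ and $N$.

Apply Theorem 3.4 with this model in both roles. We obtain $M_1$, independent of $r$, such that $\mathrm{TV}(\hat\mu_M,\hat\phi_N)\le0.4$ for $M\ge M_1$. For these $M$, we have $\mathrm{TV}(\hat\mu_M,\pi^\star)\ge1/2$.

Only finitely many values of $M$ remain. It therefore suffices to prove, for each fixed $M$, that
$$\liminf_{r\to\infty}\hat\mu_M(E)\ge\tfrac34\,p,\qquad p:=1-(1-\lambda)^M=1-e^{-M\varepsilon^2/2}. \tag{5}$$

**Reduction to inherited labels.** An implemented move from $y$ at time $k$ draws a label $I\sim\mathrm{Bernoulli}(w_k(y))$, where $w_k=\lambda L_k/D_k$. It then adds $I\theta$ and a standard Gaussian vector. Consider also the *labelled system*, in which labels are drawn only at $k=0$ and are inherited afterwards.

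In the labelled system, the genealogy, the labels, the first coordinates and the noises do not depend on $r$. A particle with label $I$ at time $k\ge1$ thus satisfies, almost surely,
$$\log L_k=(I-\tfrac12)kr^2+O(r),\qquad\text{so}\qquad w_k\to I\quad\text{as }r\to\infty .$$
Couple the two systems until a redrawn label first differs from the inherited one. By a union bound and dominated convergence, the probability that this ever happens tends to $0$.

Let $n_j$ be the number of particles with label $1$ in generation $j$ of the labelled system. We conclude that $\hat\mu_M(E)\to\mathbb E[n_N]/M$.

**Takeover.** We have $n_0\sim\mathrm{Bin}(M,\lambda)$. Let $S_0$ and $S_1$ be the total weights of the two labels in generation $j$. Given these, $n_{j+1}\sim\mathrm{Bin}(M,q)$ with $q=S_1/(S_0+S_1)$. The state $0$ is absorbing.

Put $O_j=(M-n_j)/(n_j+1)$. For $n\sim\mathrm{Bin}(M,q)$, shifting the summation index gives
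$$\mathbb E\Big[\frac{M-n}{n+1}\Big]=\frac{1-q}{q}\big(1-(1-q)^M\big). \tag{6}$$
Given $n_j\ge1$, the weights are independent, and $1/S_1$ is at most $n_j^{-2}$ times the sum of the inverse weights of label $1$. Hence
$$\mathbb E[O_{j+1}\mid n_j]\le\mathbb E[S_0/S_1\mid n_j]\le\frac\kappa2\cdot\frac{M-n_j}{n_j}\le\kappa O_j . \tag{7}$$

Let $o_j=\mathbb E[O_j\mathbf 1_{n_j\ge1}]$. Since $O_{j+1}=M$ when $n_{j+1}=0$, inequality (7) gives
$$o_{j+1}+M\Pr(n_j\ge1,\ n_{j+1}=0)\le\kappa\,o_j .$$
Clearly $o_0\le pM/2$, and (6) gives $o_0\le p/\lambda$. The probability that label $1$ appears and later dies out is therefore at most
$$\frac p2\sum_{j\ge1}\kappa^j\le\frac p6 .$$
Finally, $1-q\le S_0/S_1$, so (7) and (4) give
$$\mathbb E\big[(1-n_N/M)\mathbf 1_{n_{N-1}\ge1}\big]\le\kappa\,o_{N-1}\le\kappa^Np/\lambda\le p/12 .$$
Thus $\mathbb E[n_N]/M\ge p-p/6-p/12=3p/4$, which proves (5). ∎

### D.3 Too few particles

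Let both processes be a standard Brownian motion on $\mathbb R$. Take $h_k=1$ for $k<N$ and $G=1+\frac12\operatorname{sign}$. All continuation functions lie in $[\frac12,\frac32]$, so Assumption 3.2 holds. The target gives mass $3/4$ to $(0,\infty)$.

Let $U$ be the fraction of particles with $Y_N>0$ before the last selection, so that $\mathbb EU=1/2$. The function $u\mapsto3u/(1+2u)$ has second derivative at most $-4/9$ on $[0,1]$. Hence
$$\hat\mu_M(0,\infty)=\mathbb E\Big[\frac{3U}{1+2U}\Big]\le\frac34-\frac29\mathrm{Var}(U).$$

Pick two of these particles independently and uniformly, and let $J$ be the number of increments they share. The genealogy is independent of the increments. Given $J$, the product of their signs therefore has mean $\frac2\pi\arcsin(J/N)\ge2J/(\pi N)$.

Going backward, the two lineages merge with probability $1/M$ in each generation. So $\Pr(J\ge N/2)\ge1-e^{-N/(2M)}$, and
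$$\mathrm{Var}(U)\ge\frac1{4\pi}\big(1-e^{-N/(2M)}\big).$$
The claim follows because $18\pi<60$. ∎

### D.4 Arbitrary algorithms

Work on $\mathbb R$ with $G=h_k=\cosh$ for $k\ge1$, and let $\delta=\min\{\varepsilon/\sqrt N,\ 1/(4N)\}$. The implemented process is a standard Brownian motion. The two ideal processes have drifts $\pm\delta$. In both instances, $\sum_k\varepsilon_k^2=N\delta^2/2\le\varepsilon^2$.

The value functions are $V_s(y)=e^{(N-s)/2}\cosh(y\pm\delta(N-s))$, so $|\partial_y\log V_s|\le1$. Proposition 3.3 applies with $\rho=e^{2\delta N}\le e^{1/2}$, and gives $B\le e^5<150$.

The target $\pi^\star_+$ is the mixture of $\mathcal N((\delta+1)N,N)$ and $\mathcal N((\delta-1)N,N)$, with weights $w_\pm\propto e^{\pm\delta N}$. The target $\pi^\star_-$ is its reflection. Let $F(u)=\Pr(|\zeta|\le u\sqrt N)$. Then
$$\pi_+^\star(0,\infty)-\pi_-^\star(0,\infty)=w_+F(1+\delta)-w_-F(1-\delta)\ge F(1)\tanh(\delta N).$$
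We have $F(1)\ge0.68$ and $\tanh x\ge0.97x$ on $[0,1/4]$. The right side is thus at least $\frac17\min\{1,\sqrt N\varepsilon\}$. ∎

## E Proof of Theorem 3.7

### E.1 Estimates for one island

The term $12v$ in Lemma C.1 does not vanish for an island of fixed size. We first remove it using the inverse moment in Assumption 3.2.

**Lemma E.1.** Let $(D_i,U_i)_{i\le M}$ be i.i.d. pairs, with $M\ge5$, $D_i\ge0$, $U_i>0$, $\mathbb EU_1^2\le B$ and $\mathbb EU_1^{-1}\le B$. Then
$$\mathbb E\Big[\frac{\sum_iD_i}{\sum_iU_i}\Big]\le e^{24B^3/M}\,\frac{\mathbb ED_1}{\mathbb EU_1}.$$

*Proof.* Let $n=M-1$, let $\bar U$ be the mean of $U_1,\dots,U_n$, and let $u=\mathbb EU_1\ge1/B$. In the $i$-th term on the left, drop $U_i$ from the denominator. This bounds the left side by $(1+1/n)\,\mathbb ED_1\,\mathbb E[1/\bar U]$. Next,
$$u\,\mathbb E[1/\bar U]=1+\mathbb E\frac{(u-\bar U)^2}{u\bar U}\le1+\frac{2B}{nu^2}+u\,\mathbb E\big[\bar U^{-1}\mathbf 1_{\bar U<u/2}\big].$$
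We have $\bar U^{-1}\le n^{-1}\sum_{i\le n}U_i^{-1}$. By symmetry, independence and Chebyshev's inequality, using $n\ge4$,
$$\mathbb E\big[\bar U^{-1}\mathbf 1_{\bar U<u/2}\big]\le B\Pr\Big(\sum_{i=2}^nU_i<\frac{nu}2\Big)\le\frac{16B^2}{nu^2}.$$
Hence $u\,\mathbb E[1/\bar U]\le1+18B^3/n$. Finally,
$$(1+1/n)(1+18B^3/n)\le e^{19B^3/n}\le e^{24B^3/M}.\qquad∎$$

**Lemma E.2.** Suppose that Assumption 3.2 holds, that the guided error is at most $\varepsilon$, and that $M\ge72B^3N$. Then
$$\mathrm{KL}(\mathbb P\|\hat{\mathbb P})\le2M\varepsilon^2,\qquad\mathbb EW_N^2\le1.02,\qquad\mathbb EW_N^4\le e .$$

*Proof.* Fix $k\ge1$. For $0\le j<k$ put
$$R_j=\frac{\eta_j[K_{j,k-1}d_k]}{\eta_j[\beta_{j|k}]},\qquad R_{-1}=\varepsilon_k^2 .$$
Replacing $\eta_j$ by $\nu_j$ in $R_j$ gives $R_{j-1}$. Lemma E.1, applied conditionally on the past, yields $\mathbb ER_j\le e^{24B^3/M}\mathbb ER_{j-1}$. Hence $\mathbb ER_{k-1}\le e^{1/3}\varepsilon_k^2$. Since $R_{k-1}=\eta_{k-1}[d_k]/\eta_{k-1}[g_{k-1}]$, the chain rule and (3) prove the first bound.

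The second bound follows from Lemma B.1.

For the third, we use the following inequality of Rio (2009): if $X,Y\in L^4$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2 .$$
Applied to a conditionally i.i.d. sum, it bounds the squared conditional $L^4$ norm of $(\eta_k-\nu_k)[\beta_{k|\ell}]$ by $12B/M$. Applied to the martingale of Appendix B.1, it then gives
$$\|W_\ell\|_4^2\le1+\frac{36B}M\sum_{k<\ell}\|W_k\|_4^2 .$$
By induction, $\mathbb EW_N^4\le e^{72BN/M}\le e$. ∎

### E.2 Combining the islands

Below, $C$ denotes a universal constant that may change from line to line.

**Reduction to contamination.** Let $P$ and $\hat P$ be the laws of the pair $(W,X)$ returned by an ideal and an implemented island. Since $\hat g_k=g_k$, this pair is the same function of the particles in both cases. By Lemma E.2 and data processing,
$$H^2:=H^2(P,\hat P)\le2M_0\varepsilon^2 .$$
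By (2), $E_P[Wf(X)]=\pi^\star[f]$. Since $1/m\le2M_0/M$, it suffices to bound the error by $C(1/m+H)$. We may assume $H\le1/200$.

Call an island *good* if its pair lies in $A=\{\hat p\le4p\}$, and *bad* otherwise. On $A^c$ we have
$$\sqrt p\le\tfrac12\sqrt{\hat p}\le\sqrt{\hat p}-\sqrt p ,$$
so $q:=\hat P(A^c)\le4H^2$. On $A$ we have $\sqrt{\hat p}+\sqrt p\le3\sqrt p$.

Let $E_1$ denote expectation under $\hat P(\cdot\mid A)$. The two pointwise bounds give, for every $\psi\in L^2(P)$,
$$\big|(1-q)E_1\psi-E_P\psi\big|\le3\int|\psi|\sqrt p\,\big|\sqrt{\hat p}-\sqrt p\big|\le3H\|\psi\|_{L^2(P)} .$$
Taking $\psi=W$ and $\psi=W^2$ gives $E_1W\ge0.9$ and $E_1W^2\le1.1$. The bound $\hat p\le4p$ on $A$ gives $E_1W^4\le5e$. For $0\le f\le1$, taking $\psi=W(f(X)-\pi^\star[f])$ gives
$$|f_1-\pi^\star[f]|\le CH,\qquad f_1:=\frac{E_1[Wf(X)]}{E_1W}. \tag{8}$$

**The good islands.** Condition on the set $\mathcal G$ of good indices, and let $x=1-|\mathcal G|/m$. Then $\mathbb E\sqrt x\le\sqrt q\le2H$. If $x>1/2$, we bound the conditional error by $1\le\sqrt{2x}$. Suppose from now on that $x\le1/2$.

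The good pairs are i.i.d. with law $\hat P(\cdot\mid A)$. Apply Lemma B.2 to
$$S=\frac{\sum_{\mathcal G}W^if(X^i)}{\sum_{\mathcal G}W^i}-f_1,$$
with weight $\sum_{\mathcal G}W^i/(|\mathcal G|\,E_1W)$. This gives
$$|\mathbb E[S\mid\mathcal G]|\le C/m. \tag{9}$$
By Chebyshev's inequality, except with conditional probability $C/m$,
$$\sum_{\mathcal G}W^i\ge0.8|\mathcal G|,\qquad\sum_{\mathcal G}(W^i)^2\le1.2|\mathcal G| . \tag{10}$$

**The effect of clipping.** Assume (10). Since $(w-c)_+\le w^2/(4c)$, clipping at level $c$ removes a fraction at most $3/(8c)$ of the good weight. For $c\ge1$ it follows that
$$\sum_iW^i\wedge c\ge|\mathcal G|/2\ge m/4 .$$
In particular, $\mathrm{ESS}(1)\ge\sum_iW^i\wedge1\ge m/4$.

Write $\omega_i=W^i\wedge c_\star$. If any weight is clipped, then $c_\star\ge1$, and $\mathrm{ESS}(c_\star)=m/32$ by maximality and continuity. In that case
$$1.2m+xm\,c_\star^2\ge\sum_i\omega_i^2=\frac{32}m\Big(\sum_i\omega_i\Big)^2\ge2m,$$
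so $c_\star^{-2}\le x/0.8$. Whether or not clipping occurs, the good islands therefore lose a fraction at most $\sqrt x$ of their weight.

By Cauchy–Schwarz, the share of the bad islands after clipping satisfies
$$\frac{\sum_{i\notin\mathcal G}\omega_i}{\sum_i\omega_i}\le\Big(\frac{xm}{\mathrm{ESS}(c_\star)}\Big)^{1/2}\le\sqrt{32x}.$$

Under (10), the law of the selected index is thus within total variation $7\sqrt x$ of the law proportional to $W^i\mathbf 1_{i\in\mathcal G}$. Combining this with (8) and (9), and averaging over $\mathcal G$, we obtain
$$|\mu[f]-\pi^\star[f]|\le\frac Cm+7\,\mathbb E\sqrt x+CH\le C\Big(\frac1m+H\Big).\qquad∎$$
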